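# EXPLORATION UNDER ARBITRARY FEEDBACK: EXACT GEOMETRY OF PARTIALLY ORDERED ADMISSION BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ordered admission bandit, the cheapest evidence against a competitor may come from a distant arm. For totally ordered arms and channels with monotone divergence, the optimal allocation is known to follow from two constraints. We remove both restrictions. For every partial order and every identifiable channel family, the optimal regret constant is the value of a linear program over one-dimensional marginals. This gives a fully polynomial approximation scheme on chains and trees, and on every order when unimodality is dropped. Monotone channels need at most one constraint per neighbor of the optimum on any order. We also show that the general solution cannot be simplified much. With two candidates per batch, every suboptimal arm can be indispensable. Chains can approximate any covering program with a positive matrix, and the remaining general case is NP-hard. Finally, one policy attains the exact constant at every instance, with a remainder that does not depend on the channels of unused arms.

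## 1 Introduction

Order allows one arm to supply evidence about another. In an admission problem, utility scales rise along an order, survival probabilities fall, and each arm reports through its own channel. Anonymous (2026) solved the resulting allocation program for a chain with unimodal utility. Their Theorem 1 shows that one left source and the right neighbor suffice.

That theorem needs each divergence to grow as the alternative survival probability increases. The condition can fail for identifiable channels, including the audited parity release in the same paper. The theorem also needs a total order, which excludes generators with two independently adjustable settings.

Removing these restrictions raises three difficulties. First, the hardest alternative may lie far from a utility tie. Second, several arms may jointly exclude alternatives that none excludes cheaply alone. Third, the learner should find these arms without waiting to estimate poorly observed ones. Our contributions are:

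- We characterize the constant for all identifiable channels and all partial orders, and compute it in fully polynomial time on trees and complete graphs (Theorem 1). For monotone channels we extend the two-constraint theorem to every order (Theorem 2).
- We determine when the earlier formula remains valid (Corollary 1), and prove limits on sparsity, closed forms and computation (Theorem 3).
- We attain the constant at every instance and batch size, uniformly over the channels of unused arms (Theorem 4). On the earlier four-arm example, this lowers worst-channel regret from $\Omega(\sqrt B)$ to $O(\log B)$.

## 2 Related Work

**Order and unimodality.** Combes et al. (2014) treat a chain with Bernoulli feedback. Combes & Proutiere (2014) treat unimodal graphs without a survival order. The admission model, the prefix-raising construction and the audit channel are due to Anonymous (2026). Theorem 2 extends their construction and covers all three geometries.

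**Computing allocations.** Réveillard & Combes (2025) solve the allocation program for multimodal trees by discretization and dynamic programming. They assume that divergences are monotone on each side of the truth, and impose no survival order. We allow nonmonotone divergences, with running time polynomial in the bit length of the instance even for very weak channels. Our proof uses two classical ideas: the lattice structure of monotone two-variable inequalities (Hochbaum & Naor, 1994), and common-quantile coupling, as used in submodular minimization by Bach (2019).

**Attaining the bound.** Likelihood tests attain instance-optimal constants in broad classes (Graves & Lai, 1997; Dong & Ma, 2023), and Wagenmaker & Foster (2023) give nonasymptotic guarantees. For admission bandits, Certified Oracle Tracking (COT; Anonymous, 2026) approaches the constant for single-candidate count or randomized-response releases at regular interior instances. Our policy follows the usual estimate, test and exploit pattern, with a mixture likelihood test (Robbins, 1970; Wasserman et al., 2020). Its additional feature is uniformity over unused channels.

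## 3 Method

We state the model, solve its allocation program, and then give a policy that attains the solution.

### 3.1 Problem statement

**Partially ordered objective.** The arms $[K]$ carry a known partial order $\prec$ and known scales $r_i>0$, with $r_i<r_k$ whenever $i\prec k$. A known connected graph $G$ contains the cover graph (Hasse diagram) of the order. The class $\Theta$ consists of the vectors $q\in(0,1)^K$ such that:

- $q_i\ge q_k$ whenever $i\prec k$;
- the utility $r_iq_i$ has a unique maximizer $s(q)$, and every other arm has a neighbor in $G$ with strictly larger utility.

A total order with its path graph is the model of Anonymous (2026), which we call the *chain model*. A complete graph imposes no unimodality. For the true parameter $p$, write $s=s(p)$, $\mu_i=r_ip_i$ and $\Delta_i=\mu_s-\mu_i$.

**Releases.** Pulling arm $i$ passes a $\mathrm{Binomial}(\tau,p_i)$ count through a known Markov kernel $H_i$ with any output space. Let $Q_{i,x}$ be the output law at survival probability $x\in[0,1]$. Put
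$$d_i(x,y)=\mathrm{KL}(Q_{i,x}\|Q_{i,y}),\qquad f_i(x)=d_i(p_i,x).$$
A pull of arm $i$ costs $\tau\Delta_i$, and $\mathrm{Reg}(B)$ is the expected cost of $B$ pulls.

**Assumption 1 (Identifiability).** *For every arm, $Q_{i,x}\ne Q_{i,y}$ whenever $x\in(0,1)$ and $y\in[0,1]\setminus\{x\}$.*

Call a channel *monotone* if it is injective on $(0,1)$ and each $d_i(x,\cdot)$ is nondecreasing on $[x,1)$. This is the earlier hypothesis, and it implies Assumption 1. Assumption 1 is also nearly necessary. In the chain model, if any arm $k<K$ has the same law at two interior points, every policy has linear regret on some instance. Appendix A.1 proves both facts. We impose Assumption 1 unless stated otherwise.

**The allocation program.** Let $\mathrm{Alt}(p)=\{q\in\Theta:s(q)\ne s,\ q_s=p_s\}$. An allocation $\eta\ge0$ on the arms $i\ne s$ is *feasible* if
$$\sum_{i\ne s}\eta_if_i(q_i)\ge1\quad\text{for all }q\in\mathrm{Alt}(p).\tag{1}$$
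Let $C_H(p)$ be the infimum of the cost $\tau\sum_i\Delta_i\eta_i$ over feasible allocations. If a policy has regret $o(B^\alpha)$ for every $\alpha>0$ throughout $\Theta$, then
$$\liminf_{B\to\infty}\mathrm{Reg}(B)/\log B\ge C_H(p)\tag{2}$$
(Graves & Lai, 1997; Combes et al., 2017).

### 3.2 Exact geometry for arbitrary releases

Let $T$ be a spanning tree of $G$, rooted at an arm other than $s$, with parent map $\pi$. Its *cell* is
$$P_T=\{q\in[0,1]^K:\ q_s=p_s,\ \ q_i\ge q_k\ (i\prec k),\ \ r_iq_i\le r_{\pi(i)}q_{\pi(i)}\ (i\text{ not the root})\}.$$
Let $P_T^\circ$ consist of the points of $P_T\cap(0,1)^K$ whose utility inequalities are strict. Choosing a better neighbor for each nonoptimal arm shows that the union of the sets $P_T^\circ$ is $\mathrm{Alt}(p)$.

Fix any family $\mathcal T$ whose sets $P_T^\circ$ are nonempty and have this union. At most $K-1$ cells are needed when $G$ is a tree. The same holds when $G$ is complete, using stars.

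**Theorem 1 (Exact allocation through marginals).**

*(a) $C_H(p)$ is the maximum of $\sum_{T\in\mathcal T}w_T$ over nonnegative measures $\nu_i^T$ on $[0,1]$, each of mass $w_T$, with $\nu_s^T=w_T\delta_{p_s}$, subject to*
$$F_k^T(x)\le F_i^T(x)\ \ (i\prec k),\qquad F_i^T(x/r_i)\le F_{\pi(i)}^T(x/r_{\pi(i)})\qquad\text{for all }x\ge0,\tag{3}$$
$$\sum_{T\in\mathcal T}\int f_i\,d\nu_i^T\le\tau\Delta_i\qquad(i\ne s).\tag{4}$$
*Here $F_i^T(x)=\nu_i^T((x,\infty))$. The value is finite, and an optimal allocation exists.*

*(b) Some set of at most $K-1$ cell points gives the same value $C_H(p)$ when it replaces $\mathrm{Alt}(p)$ in (1). The points taken from any one cell are totally ordered coordinatewise.*

*(c) Suppose that $G$ is a tree or is complete, the output alphabets are finite, and $r,p,H$ are rational. A feasible allocation of cost at most $(1+\varepsilon)C_H(p)$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

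**Why marginals suffice.** The dual of (1) places mass on alternatives and gives arm $i$ the information budget $\tau\Delta_i$. Budget use depends only on marginals. Every cell inequality compares two coordinates monotonically, so evaluating all marginals at a common quantile satisfies all these inequalities at once. The shape of $f_i$ plays no role. Appendices A.2 and A.3 give the proof.

Monotone channels permit a further reduction. Put $t_j=\mu_s/r_j$, and let $J$ be the set of neighbors $j$ of $s$ with $t_j<1$. For $j\in J$ and $i\preceq j$, define $a_{ij}=f_i(\max\{p_i,t_j\})$.

**Theorem 2 (One constraint per neighbor).** *For monotone channels on any partial order, $\eta$ is feasible exactly when*
$$\sum_{i\preceq j,\ i\ne s}a_{ij}\eta_i\ge1\qquad(j\in J).\tag{5}$$
*Some optimal allocation uses at most $|J|$ arms. If $G$ is a tree, then*
$$C_H(p)=\sum_{j\in J}\ \min_{i\preceq j:\,a_{ij}>0}\frac{\tau\Delta_i}{a_{ij}}.\tag{6}$$

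The chain case is Theorem 1 of Anonymous (2026). On a product of $D$ chains with its grid graph, at most $2D$ sources suffice, however large the grid.

**Corollary 1 (Range of the two-constraint formula).** *In the chain model, the right side of (6) is a lower bound on $C_H(p)$ for all identifiable channels. Suppose that its left minimizer $i^\star$, if present, is unique. Then equality holds exactly when*
$$f_{i^\star}\ge f_{i^\star}(t_{s-1})\ \text{ on }[t_{s-1},1),\qquad f_{s+1}\ge f_{s+1}(t_{s+1})\ \text{ on }[t_{s+1},p_s],$$
*where the condition for an absent side is omitted.*

Appendix A.4 proves both statements.

### 3.3 From allocations to a channel-uniform policy

A weak arm can be irrelevant to $C_H(p)$ and still be very slow to estimate. Robust Source Tracking (RST) therefore charges each arm its largest plausible gap. It never needs an accurate estimate of the whole vector $p$.

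Set
$$\kappa=\frac1{25\tau},\qquad \gamma_n=\frac{n^{-\kappa}}4,\qquad \xi_n=n^{-1/5},\qquad \Theta_n=\Theta\cap[\gamma_n,1-\gamma_n]^K.$$
Let $L_i(x)$ be the likelihood of the $N_i$ releases recorded so far from arm $i$, and define
$$\hat f_i(x)=\frac1{N_i}\log\frac{\int_0^1L_i(y)\,dy}{L_i(x)}.$$

**Algorithm 1 (Robust Source Tracking).** In stages $n=1,2,\dots$:

1. *Estimate.* Sample each arm until $N_i\ge\sqrt n$.
2. *Price.* Form $\mathcal C=\{q\in\Theta_n:\hat f_i(q_i)\le\xi_n\text{ for all }i\}$. If it is empty, set $\eta^{(n)}=0$ and end the stage. Otherwise put $j=\min_{q\in\mathcal C}s(q)$ and $\bar\Delta_i=\sup_{q\in\mathcal C}(\max_kr_kq_k-r_iq_i)$.
3. *Plan.* Choose $\eta_i^{(n)}\in[0,n]$, for $i\ne j$, to minimize $\sum_{i\ne j}\bar\Delta_i\eta_i^{(n)}$ subject to
$$\sum_{i\ne j}\eta_i^{(n)}\hat f_i(q_i)\ge1\quad\text{for all }q\in\Theta_n\text{ with }s(q)\ne j,\ \hat f_j(q_j)\le\xi_n.$$
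Take the minimizer of least Euclidean norm, or zero if the program is infeasible. Set $\eta_j^{(n)}=n$.
4. *Explore.* Sample each arm until $N_i\ge\sum_{m\le n}\eta_i^{(m)}$.
5. *Exploit.* Compute $Z_n=\inf\{\sum_iN_i\hat f_i(q_i):q\in\Theta_n,\ s(q)\ne j\}$, with $\inf\emptyset=\infty$. Play $j$ for $\lfloor e^{\min(n,Z_n)}/n^2\rfloor$ rounds without recording the releases.

**Theorem 4 (Exact and channel-uniform attainment).** *Fix $p\in\Theta$, a set $S\ni s$ of arms with identifiable channels, and a feasible allocation $\eta$ supported on $S$. There is a constant $A$ such that, for every choice of channels outside $S$, including constant channels, RST satisfies*
$$\mathrm{Reg}(B)\le\Big(\tau\sum_i\Delta_i\eta_i\Big)\log B+A(\log B)^{1-\kappa}\qquad(B\ge2).$$
*Under Assumption 1, consequently, $\mathrm{Reg}(B)/\log B\to C_H(p)$ at every $p\in\Theta$.*

The theorem allows tied sources, equal survival probabilities, endpoint optima and $t_j=1$. Appendix A.6 gives the proof.

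## 4 Separations

All comparisons in this section are proved analytically. An *audit at rate $\rho$* releases the flagged count with probability $\rho$, and a base release otherwise. Writing $\mathrm{kl}$ for Bernoulli divergence, it gives
$$f_i(x)=\rho\tau\,\mathrm{kl}(p_i,x)+(1-\rho)f_i^{\rm base}(x).$$
An audited channel is identifiable for every $\rho>0$.

### 4.1 Homogeneous feedback need not be local

Take the chain with $r=(.8,.9,1)$, $p=(.32,.31,.3)$ and $\tau=2$. Let every arm release parity, audited at rate $\rho$. Alternatives satisfy $q_1\ge q_2\ge1/3$.

On this compact set, the parity divergences of arms 1 and 2 vanish only at $q_1=.68$ and $q_2=.69$, respectively. The order forbids these values from occurring together. Hence the sum of the two divergences has a positive minimum, and $C_H(p)=O(1)$ as $\rho\downarrow0$.

However, $(.68,.68,.3)$ and $(.69,.69,.3)$ are both alternatives. Either source alone therefore costs $\Omega(1/\rho)$.

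### 4.2 Limits on further simplification

**Theorem 3 (Sparsity, closed forms and computation).**

*(a) For every $K\ge3$, there are chain instances with $\tau=2$, indexed by $\rho\downarrow0$, such that $C_H(p)=O(1)$ and every feasible allocation that omits a suboptimal arm costs $\Omega(1/\rho)$.*

*(b) Let $M$ be a matrix with positive entries and $n$ columns, and let $0<\varepsilon<1$. There are a chain instance with $n+2$ arms and a scale $\lambda>0$ with the following properties. Optimal allocations use only arms $1,\dots,n$, whose gaps agree within a factor $1+\varepsilon$. An allocation $y/\lambda$ on these arms is feasible if $My\ge(1+\varepsilon)\mathbf1$, and only if $My\ge(1-\varepsilon)\mathbf1$.*

*(c) Unless $\mathrm P=\mathrm{NP}$, $C_H(p)$ has no fully polynomial approximation scheme on general partial orders, even when $\tau=2$ and $G$ is the cover graph.*

Part (b) explains why Theorem 1 gives a linear program: without monotonicity, the chain model is already as general as positive covering programs. Appendix A.5 contains the constructions.

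### 4.3 The cost of estimating an unused arm

Consider the example of Anonymous (2026), with $r=(.5,.75,1,1.25)$, $p=(.8,.75,.7,.4)$ and $\tau=1$. Arm 2 uses randomized response with parameter $\epsilon$, and the other arms release counts. The feasible allocation on arms 1 and 4 costs
$$\frac{.3}{\mathrm{kl}(.8,14/15)}+\frac{.2}{\mathrm{kl}(.4,.56)}<7.$$

**Proposition 1.** *For every fixed tuning and model box allowed in Corollary 2 of Anonymous (2026), there is $c>0$ such that, for all large $B$,*
$$\sup_{\epsilon>0}\mathrm{Reg}_{\rm COT}(B)\ge c\sqrt B,\qquad \sup_{\epsilon>0}\mathrm{Reg}_{\rm RST}(B)\le7\log B.$$

Appendix A.7 gives the proof.

## 5 Conclusion

Monotone divergence makes optimal exploration sparse on every partial order. Without it, all suboptimal arms may have to contribute evidence, and the constant is given by a program over marginals. One policy attains that constant without resolving unused arms. We have not optimized its remainder, and we do not claim that its planning step is efficient. A practical policy with the same uniformity remains to be found.

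## A Proofs

### A.1 Channel estimates and identifiability

Let $h_c$ be the density of $H_i(\cdot|c)$ with respect to $\sum_{c'}H_i(\cdot|c')$, so that $\sum_ch_c=1$. Then $Q_{i,x}$ has density
$$\varphi_i(z|x)=\sum_{c=0}^\tau\binom\tau c x^c(1-x)^{\tau-c}h_c(z).$$
The function $f_i$ is lower semicontinuous on $[0,1]$, because KL divergence is.

**Lemma 1.** *Parts (a)–(c) hold for every channel.*

*(a) If $0\le\theta\le1/2$, $x'\ge(1-\theta)x$ and $1-x'\ge(1-\theta)(1-x)$, then $f_i(x')\le f_i(x)+2\tau\theta$.*

*(b) For $x\in[\gamma,1-\gamma]$, the function $\log\varphi_i(z|x)$ lies in $[\tau\log\gamma,0]$ and is $(\tau/\gamma)$-Lipschitz in $x$.*

*(c) The likelihood of $N$ releases satisfies $\int_0^1L_i\ge\max L_i/(\tau N+1)$.*

*(d) For an identifiable channel, $f_i(x)\ge c_i|x-p_i|^{2\tau}$ on $[0,1]$ for some $c_i>0$.*

*Proof.* For (a), termwise comparison gives $\varphi_i(z|x')\ge(1-\theta)^\tau\varphi_i(z|x)$.

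For (b), every binomial weight lies in $[\gamma^\tau,1]$ and has logarithmic derivative at most $\tau/\gamma$ in absolute value.

For (c), $L_i$ is a nonnegative combination of the functions $\binom{\tau N}{c}x^c(1-x)^{\tau N-c}$. Each is at most one and has integral $1/(\tau N+1)$.

For (d), some event has probability $P(x)$ under $Q_{i,x}$, where $P$ is a nonconstant polynomial of degree at most $\tau$. Near $p_i$ we have $|P(x)-P(p_i)|\ge c|x-p_i|^\tau$, and Pinsker's inequality applies. Away from $p_i$, the function $f_i$ is positive and lower semicontinuous on a compact set. ∎

Fix $v^T\in P_T^\circ$ for each $T\in\mathcal T$. For $q\in P_T$ and $0<\theta\le1/2$, Lemma 1(a) gives
$$q^\theta:=(1-\theta)q+\theta v^T\in P_T^\circ,\qquad f_i(q_i^\theta)\le f_i(q_i)+2\tau\theta.\tag{7}$$
Letting $\theta\downarrow0$ shows that feasible allocations satisfy (1) on the closed cells too, with $0\cdot\infty=0$.

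**Monotone channels are identifiable.** Fix $x\in(0,1)$. If $Q_{i,1}=Q_{i,x}$, Lemma 1(a) gives $d_i(x,y)\to0$ as $y\uparrow1$, contradicting monotonicity and injectivity. If $Q_{i,0}=Q_{i,x}$, let $y\downarrow0$ in $d_i(y,x/2)\le d_i(y,x)$. Bounded convergence gives $d_i(x,x/2)=0$, contradicting injectivity.

**Interior aliases prevent learning.** In the chain model, suppose $Q_{k,x}=Q_{k,y}$ with $k<K$ and $0<x<y<1$. Let $u>0$ be small. We choose the other coordinates so that $p_k=x$ and $p_k=y$ give different optima.

- If $k>1$ and $r_{k-1}y\ge r_kx$, give the earlier arms survival $y+u$. Give the later arms strictly decreasing utilities below $r_kx$. The two optima are $k-1$ and $k$.
- Otherwise give the earlier arms survival $y$. Give the later arms strictly decreasing utilities starting at $r_kx+u$. The two optima are $k+1$ and $k$.

Both instances belong to $\Theta$ and have identical release laws, so their regrets sum to $\Omega(B)$.

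### A.2 Proof of Theorem 1(a) and (b)

If $\mathrm{Alt}(p)$ is empty, both values are zero. Otherwise let $X=\bigcup_{T\in\mathcal T}P_T$. This set is compact and excludes $p$, so $\sum_{i\ne s}f_i(q_i)$ has a positive minimum on it.

**Duality.** Call a measure $\nu$ on $X$ *admissible* if $\int f_i(q_i)\,d\nu\le\tau\Delta_i$ for all $i\ne s$. Integrating (1) shows that its mass is at most the cost of any feasible allocation.

For a probability measure $\nu$ on $X$, put $y_i(\nu)=\int f_i(q_i)\,d\nu/(\tau\Delta_i)$. By weak compactness and lower semicontinuity, $\omega=\min_\nu\max_{i\ne s}y_i(\nu)$ is attained at some $\nu^*$. It is positive by the preceding observation, and finite because each $f_i$ is finite on $(0,1)$.

The finite vectors $y(\nu)$ form a convex set disjoint from the open orthant $\{y:y_i<\omega\text{ for all }i\}$. Separation gives a probability vector $\alpha$ with $\sum_i\alpha_iy_i(\nu)\ge\omega$ on this set. Applying this to point masses shows that $\eta_i=\alpha_i/(\omega\tau\Delta_i)$ is feasible. Its cost is $1/\omega$, which is also the mass of the admissible measure $\nu^*/\omega$. Both are therefore optimal, and $C_H(p)=1/\omega$.

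**Passing to marginals.** Split an admissible measure into pieces supported on individual cells. Their marginals satisfy (3) and (4).

Conversely, take marginals satisfying (3) and (4). For $u\in(0,w_T)$, define
$$q_i^T(u)=\min\{x\ge0:F_i^T(x)\le u\}.$$
The first inequality in (3), at $x=q_i^T(u)$, gives $q_k^T(u)\le q_i^T(u)$ for $i\prec k$. The second, at $x=r_{\pi(i)}q_{\pi(i)}^T(u)$, gives $r_iq_i^T(u)\le r_{\pi(i)}q_{\pi(i)}^T(u)$. Also $q_s^T(u)=p_s$. Hence $q^T(u)\in P_T$.

The image of Lebesgue measure under $q^T$ has the prescribed marginals. Summing over $T$ gives an admissible measure of mass $\sum_Tw_T$. This proves (a).

**Finite support.** Apply this construction to optimal marginals. Each curve $q^T$ is coordinatewise nonincreasing, so its range is totally ordered. The mean of an integrable random vector lies in the convex hull of any set that contains it almost surely. We may therefore replace each curve's measure by finitely many atoms on that curve, preserving its mass and all integrals in (4).

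Optimizing the weights of these atoms is a linear program with $K-1$ budget constraints and value $C_H(p)$. A basic optimal solution has at most $K-1$ positive weights. By weak duality, the corresponding constraints force cost at least $C_H(p)$. By (7), they hold for every feasible allocation. This proves (b). ∎

### A.3 Proof of Theorem 1(c)

Assume that $\varepsilon\le1/8$ is the reciprocal of an integer, and let "poly" mean polynomial in the input length and $1/\varepsilon$. Linear programming determines which of the $K-1$ sets $P_T^\circ$ are nonempty, and supplies rational points $v^T$. If all are empty, return zero.

**Required precision.** Every alternative has $q_j>t_j$ for some $j\in J$. Hence $\eta_j=1/\min_{[t_j,1]}f_j$, for $j\in J$, is feasible. By Pinsker's inequality,
$$f_j(x)\ge\tfrac12\sum_z\big(Q_{j,x}(z)-Q_{j,p_j}(z)\big)^2.$$
The right side is a rational polynomial that is positive on $[t_j,1]$. Its minimum there is a nonzero algebraic number of polynomial degree and logarithmic height, so it is at least $2^{-\mathrm{poly}}$.

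We can thus fix $\Lambda=2^{\mathrm{poly}}\ge1$ such that every allocation of cost at most $C_H(p)$ has $\|\eta\|_1\le\Lambda$. Put $\xi=\varepsilon/\Lambda$. With $\theta=\xi/(2\tau)$, the map (7) sends every cell into $[\gamma,1-\gamma]^K$ for some $\gamma=2^{-\mathrm{poly}}$. It increases each divergence by at most $\xi$.

**Partitioning by divergence.** On $[\gamma,1-\gamma]$, the function $f_i$ is at most $\tau\log(1/\gamma)$ and is $(\tau/\gamma)$-Lipschitz. Its derivative is a nonzero rational function of polynomial degree. Isolate its critical points in intervals of length at most $\xi\gamma/\tau$. On each remaining monotone piece, use bisection to locate the levels $\xi(1+\varepsilon/3)^k/2$ to precision $2^{-\mathrm{poly}}$.

This gives polynomially many intervals with rational endpoints, on each of which
$$\max f_i\le(1+\varepsilon)\min f_i+\xi.\tag{8}$$

**Rounding within a cell.** Write each order or utility inequality of $P_T$ as $q_i\ge wq_k$, and regard it as an arc from $i$ to $k$ of weight $w$. Every cycle has weight product at most one, since the cell contains a positive point. Let $W_{ik}$ be the largest product along a path from $i$ to $k$, with $W_{ii}=1$ and $W_{ik}=0$ if there is no path. A shortest-path algorithm computes these numbers.

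Given $q\in P_T$, let $\ell_k$ be the left endpoint of an interval containing $q_k^\theta$, except that $\ell_s=p_s$. Set
$$q_i'=\max_kW_{ik}\ell_k.$$
Then $\ell_i\le q_i'\le q_i^\theta$. For each arc from $i$ to $k$ we have $W_{il}\ge wW_{kl}$, and hence $q_i'\ge wq_k'$. Thus $q'\in P_T$, and $q_i'$ lies in the same interval as $q_i^\theta$. Its possible values belong to an explicit set $X_i^T\subset[\gamma,1-\gamma]$ of polynomial size.

**The finite program.** Restrict $\nu_i^T$ to $X_i^T$. Replace $f_i$ there by rational values $\bar f_i\in[f_i,f_i+\xi]$. The tails are now step functions, so (3) reduces to polynomially many inequalities. By part (a), this linear program has value at most $C_H(p)$.

Let $\eta$ be its optimal multipliers for (4). Their cost equals this value, so $\|\eta\|_1\le\Lambda$. A point mass at $q'$ satisfies (3), so dual feasibility, (7) and (8) give
$$1\le\sum_i\eta_i\bar f_i(q_i')\le(1+\varepsilon)\sum_i\eta_if_i(q_i)+4\xi\|\eta\|_1.$$
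Therefore $(1+\varepsilon)\eta/(1-4\varepsilon)$ is feasible. Rescaling $\varepsilon$ completes the proof. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Sufficiency.** Under any alternative, $s$ has a better neighbor $j$. Then $j\in J$, and $q_i\ge q_j>t_j$ for all $i\preceq j$. Monotonicity gives $f_i(q_i)\ge a_{ij}$, so (5) implies (1).

**Necessity.** Fix $j\in J$ and take $t<1$ slightly above $t_j$. If $s\prec j$, then $t_j<p_s$, and we also require $t<p_s$. Set $q_i=\max\{p_i,t\}$ for $i\preceq j$, and $q_i=p_i$ otherwise. This preserves the order and leaves $q_s=p_s$.

Arm $j$ is raised, because $p_j<t_j$, and it becomes the unique optimum. Every other arm has a better neighbor:

- A raised arm $i\ne j$ is covered by some $k\preceq j$. Since $p_k\le p_i<t$, arm $k$ is also raised, and $r_kt>r_it$.
- An unraised arm $i\ne s$ keeps its former better neighbor, since no utility has fallen.
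- Arm $s$ has the better neighbor $j$.

Thus $q\in\mathrm{Alt}(p)$, and letting $t\downarrow t_j$ gives (5). This direction does not use monotonicity.

**Support and closed form.** A basic optimal solution of (5) uses at most $|J|$ arms. If $a_{ij}>0$, every arm on a cover path from $i$ up to $j$ has survival below $t_j$, so the path avoids $s$. When $G$ is a tree, distinct constraints therefore involve distinct components of $G-s$. Minimizing each separately gives (6). ∎

**Proof of Corollary 1.** Necessity gives the lower bound. When $i^\star$ is unique, the program (5) has a unique solution $\eta^\star$, supported on $i^\star$ and $s+1$. Since $C_H(p)$ is attained, equality holds exactly when $\eta^\star$ is feasible.

A right alternative has $q_{s+1}\in(t_{s+1},p_s]$. Every such value occurs in an alternative that changes only this coordinate. A left alternative has $q_{i^\star}\in(t_{s-1},1)$. Every such value occurs in an alternative that is constant on the prefix and equals $p$ elsewhere. By continuity, feasibility of $\eta^\star$ is equivalent to the stated conditions. ∎

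### A.5 Proof of Theorem 3

For $\tau=2$ and $b\in(0,1)$, define the *bit with alias $b$* at arm $i$ to have mean
$$\tfrac12+\tfrac12(x-p_i)(x-b).$$
This is a valid channel, because the Bernstein coefficients of $(x-p_i)(x-b)$ are $p_ib$, $p_ib-(p_i+b)/2$ and $(1-p_i)(1-b)$, all in $[-1,1]$. Its divergence vanishes exactly on $\{p_i,b\}$.

**(a) Every source is needed.** Put $h=1/(4K)$ and $p_i=3/4-ih$. Let $r_i=2^i$ for $i<K$, and $r_K=r_{K-1}(p_{K-1}+h/2)/p_K$. Then $s=K$ and $t_{K-1}=p_{K-1}+h/2$.

Give arm $i<K$ the bit with alias $b_i$, audited at rate $\rho$, where $b_1=p_1$ and $b_i=p_{i-1}+h/2$ for $i>1$. Arm $K$ releases counts.

Suppose all base divergences vanish at a point in the closure of $\mathrm{Alt}(p)$. Since $q_{K-1}>p_{K-1}$, we have $q_{K-1}=b_{K-1}>p_{K-2}$. The order then gives $q_{K-2}>p_{K-2}$. Repeating this argument gives $q_1>p_1$, a contradiction. By compactness, the sum of the base divergences is bounded below on $\mathrm{Alt}(p)$ by a positive constant. Hence $C_H(p)=O(1)$.

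Now fix $k<K$ and consider
$$q=(p_1,\dots,p_{k-1},\ p_k+2h/3,\ b_{k+1},\dots,b_{K-1},\ p_K).$$
This vector is nonincreasing, lies in $[1/2,3/4]^K$, and has $q_{K-1}>t_{K-1}$. It is therefore an alternative with optimum $K-1$. Every arm other than $k$ has divergence $O(\rho)$ there, so omitting $k$ costs $\Omega(1/\rho)$.

**(b) Covering programs.** Set all $p_i=1/4$. For small $\delta>0$, choose $r_1<\dots<r_n$ in $[1,1+\delta]$, and put $r_{n+1}=4$ and $r_{n+2}=8$. Since $\mu_s=2$, every alternative peaks at $n+1$. Consequently,
$$1/2<q_n\le q_i\le(1+\delta)q_n\qquad(i\le n).$$
Conversely, any common value in $(1/2,1)$ on arms $1,\dots,n+1$ defines an alternative.

Choose distinct nodes $x_l\in(1/2,1)$, one for each row of $M$. Let $\psi_i$ interpolate the values $M_{li}$ linearly between the nodes and be constant beyond them. Then
$$\min_x\sum_iy_i\psi_i(x)=\min_l(My)_l.$$
By the Weierstrass theorem, there are polynomials $g_i$ with $g_i(1/4)=0$ and $|g_i^2/\psi_i-1|\le\delta$ on $[1/2,1]$. Let $\tau$ bound their degrees.

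For small $\beta>0$, the polynomial $1/2+\beta g_i$ has Bernstein coefficients in $[0,1]$ and defines a released bit. Its divergence is $2\beta^2g_i^2(1+O(\beta^2))$. Give this bit to arm $i\le n$, audited at rate $\rho$, and put $\lambda=2\beta^2$. Taking $\delta$, then $\beta$, then $\rho$ small gives
$$f_i(q_i)\ge\frac{\lambda\psi_i(q_n)}{1+\varepsilon}\quad\text{on }\mathrm{Alt}(p),\qquad f_i(x_l)\le\frac{\lambda M_{li}}{1-\varepsilon}.$$
These inequalities prove the two feasibility claims.

Finally, let arm $n+2$ release counts, and let arm $n+1$ release only audits, at rate $\rho/2$. Then $f_1(q_1)\ge2f_{n+1}(q_{n+1})$ on every alternative, while $\Delta_1<2\Delta_{n+1}$. Thus no optimal allocation uses arm $n+1$.

**(c) Hardness.** We use two known results about $n$-vertex graphs. Approximating the chromatic number $\chi$ within $n^c$ is NP-hard for some $c>0$ (Lund & Yannakakis, 1994). The fractional chromatic number satisfies $\chi_f\le\chi\le(1+\log n)\chi_f$ (Lovász, 1975). It therefore suffices to approximate $\chi_f$ within a constant factor.

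Take a graph without isolated vertices. Let $V$ be the least total weight of a nonnegative vertex weighting that gives every vertex cover weight at least one. Vertex covers are complements of independent sets, so
$$1/V=1-1/\chi_f,\qquad 1<V\le2.$$

Create arms $s,j,o$, one arm $u$ per vertex, and two arms $e$ per edge. The cover relations are $j\prec s$, $e\prec j$, $o\prec u$, and $e\prec u$ when $u$ is an endpoint of $e$. For small $\delta$, put $\lambda=\delta^3/n^2$ and $\rho=\delta\lambda$, and use these parameters:

| Arm | Scale | Survival | Release |
|---|---|---|---|
| $s$ | 3 | .1 | count |
| $j$ | 2 | .1 | alias .2, audit rate $\rho$ |
| $e$ | 1 | .1 | alias .8, audit rate $\rho$ |
| $u$ | 4 | .01 | audits only, rate $\lambda$ |
| $o$ | 3 | .01 | audits only, rate $\rho$ |

Utility increases along $o,u,e,j,s$, so $p\in\Theta$. Write $a=\mathrm{kl}(.01,.2)$, and note that $\Delta_u=.26$.

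*Upper bound.* Every alternative has $q_e\ge q_j>.15$. If $j$ or some $e$ is more than $\delta$ from its alias, Pinsker's inequality gives that arm divergence $\Omega(\delta^2)$. All such alternatives can be excluded at total cost $O(n^2/\delta^2)=O(\delta/\lambda)$.

In any remaining alternative, $j$ has lower utility than every $e$. At least one copy of each edge is nonoptimal, so it has a better endpoint arm. Thus $\{u:q_u>.2-\delta/4\}$ is a vertex cover. Allocating an optimal vertex weighting divided by $2\lambda\,\mathrm{kl}(.01,.2-\delta/4)$ excludes these alternatives. Hence
$$C_H(p)\le(1+O(\delta))\,\frac{.26\,V}{\lambda a}.$$

*Lower bound.* All positive gaps are at least $.1$, so an optimal allocation has mass $O(1/\lambda)$. Given a vertex cover $U$ and $x\in(.2,.3)$, set $q_j=.2$, $q_e=.8$, $q_o=.5$ and $q_u=x$ for $u\in U$. Leave the other coordinates unchanged. This is an alternative with optimum $o$.

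Letting $x\downarrow.2$ in (1) gives $2\lambda a\sum_{u\in U}\eta_u\ge1-O(\rho/\lambda)$. Since this holds for every vertex cover,
$$C_H(p)\ge(1-O(\delta))\,\frac{.26\,V}{\lambda a}.$$

Take $\delta=\varepsilon=n^{-2}$. An approximation scheme would determine $1/\chi_f\ge1/n$ within $O(n^{-2})$ in polynomial time. This gives $\chi_f$ within a constant factor for large $n$. ∎

### A.6 Proof of Theorem 4

Put $c=\tau\sum_i\Delta_i\eta_i$. The constants $A$ and $n_0$ may depend on the order, $G,r,\tau,p,\eta$ and the channels in $S$. They never depend on the other channels. The value of $A$ may change between lines. We take $n_0$ large enough that $p\in\Theta_{n_0}$.

Generate each arm's recorded releases from its own i.i.d. sequence. Let $E_n$ be the event that $|\hat f_i-f_i|\le\xi_n$ on $[\gamma_n,1-\gamma_n]$ for every arm and every sample size $N\ge\sqrt n$.

**Lemma 2 (Uniform estimation).** *For $n\ge n_0$, we have $\Pr(E_n^c)\le Ae^{-n^{1/20}}$.*

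*Proof.* Write
$$\hat f_i(x)-f_i(x)=\Big[\frac1N\log\frac{L_i(p_i)}{L_i(x)}-f_i(x)\Big]+\frac1N\log\frac{\int L_i}{L_i(p_i)}.$$
The last term is at least $-\xi_n/2$ by Lemma 1(c). By Markov's inequality, it exceeds $\xi_n/2$ with probability at most $e^{-N\xi_n/2}$.

By Lemma 1(b), the bracket is a centered i.i.d. average whose summands have range $2\tau\log(1/\gamma_n)$. It is also $(2\tau/\gamma_n)$-Lipschitz in $x$. Hoeffding's inequality on a net of $O(\tau/(\gamma_n\xi_n))$ points shows that its absolute value exceeds $\xi_n/2$ somewhere with probability at most
$$An\exp\big(-N\xi_n^2/(A\log^2n)\big).$$
Sum over the arms and over $N\ge\sqrt n$, using $\sqrt n\,\xi_n^2=n^{1/10}$. ∎

**Lemma 3 (Rescaling).** *Let $n\ge n_0$ and $q\in\Theta_n$, with $s(q)\ne s$ and $f_s(q_s)\le2\xi_n$. Then $\tilde q=(p_s/q_s)q$ belongs to $\mathrm{Alt}(p)$, and $f_i(\tilde q_i)\le f_i(q_i)+2\tau\gamma_n$ for every arm.*

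*Proof.* Lemma 1(d) gives $|q_s-p_s|\le An^{-1/(10\tau)}$. Since $2\kappa<1/(10\tau)$, we have $|p_s/q_s-1|\le\gamma_n^2$ for large $n$. Hence $\tilde q_i\ge(1-\gamma_n)q_i$ and $1-\tilde q_i\ge(1-\gamma_n)(1-q_i)$. Scaling preserves all order and utility comparisons, and Lemma 1(a) gives the bound. ∎

**Lemma 4 (Accurate plans).** *On $E_n$, for $n\ge n_0$, stage $n$ selects $j=s$ and satisfies*
$$\tau\sum_{i\ne s}\Delta_i\eta_i^{(n)}\le c+A\gamma_n,\qquad \sum_{i\ne s}\eta_i^{(n)}f_i(q_i)\ge1-A\gamma_n\quad(q\in\mathrm{Alt}(p)).$$

*Proof.* On $E_n$ we have $p\in\mathcal C$. Take any $q\in\Theta_n$ with $s(q)\ne s$ and $\hat f_s(q_s)\le\xi_n$. Lemma 3 and feasibility of $\eta$ give
$$\sum_{i\ne s}\eta_i\hat f_i(q_i)\ge1-A\gamma_n.\tag{9}$$
For $q\in\mathcal C$, the left side is at most $\|\eta\|_1\xi_n$. Thus every point of $\mathcal C$ has optimum $s$, and $j=s$.

By (9), the allocation $\eta/(1-A\gamma_n)$ is feasible in the planning step. Lemma 1(d) gives $\bar\Delta_i\le\Delta_i+A\gamma_n$ for $i\in S$. Since $p\in\mathcal C$, we also have $\bar\Delta_i\ge\Delta_i$ for every arm. Comparing planning costs proves the first claim. In particular, $\sum_{i\ne s}\eta_i^{(n)}\le A$.

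For $q\in\mathrm{Alt}(p)$, apply (7) with $\theta$ a sufficiently large constant multiple of $\gamma_n$, so that $q^\theta\in\Theta_n$. Since $q_s^\theta=p_s$, this point appears among the planning constraints. Therefore
$$1\le\sum_{i\ne s}\eta_i^{(n)}\hat f_i(q_i^\theta)\le\sum_{i\ne s}\eta_i^{(n)}f_i(q_i)+A\gamma_n.\qquad∎$$

**Exploration cost.** Let $R$ be the larger of $n_0$ and the last index at which $E_n$ fails. Lemma 2 gives $\mathbb ER^2\le A$. The first $R$ stages plan at most $R^2$ samples per arm. By Lemma 4, the recorded counts after any stage $n$ satisfy
$$\tau\sum_i\Delta_iN_i\le cn+A(n^{1-\kappa}+R^2).\tag{10}$$

**Growth of the certificate.** Suppose $n\ge2R^2$. Then $\sum_{i\ne s}N_i\le An$ by (10), and $N_s\ge\sum_{n/2<m\le n}m\ge n^2/4$. All counts are at most $n^2$, so Lemma 1(c) gives $N_i\hat f_i\ge-A\log n$.

Consider $q\in\Theta_n$ with $s(q)\ne s$. If $f_s(q_s)>2\xi_n$, arm $s$ contributes at least $N_s\xi_n\ge n^{9/5}/4$ to the certificate. Otherwise Lemmas 3 and 4 give
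$$\sum_{i\ne s}N_i\hat f_i(q_i)\ge\sum_{i\ne s}N_if_i(\tilde q_i)-An\gamma_n\ge\sum_{R<m\le n}(1-A\gamma_m)-An\gamma_n.$$
Combining the cases, $Z_n\ge n-An^{1-\kappa}$.

Hence there is a deterministic integer $n_B\le\log B+A(\log B)^{1-\kappa}$ such that stage $\max\{n_B,2R^2\}$ contains at least $B$ exploitation rounds. Applying (10) at that stage bounds the expected exploration cost through time $B$ by
$$c\log B+A(\log B)^{1-\kappa}.$$

**Erroneous exploitation.** If $n\ge n_0$ and $j\ne s$, then $p$ is among the points defining $Z_n$. Thus
$$e^{Z_n}\le\prod_i\frac{\int L_i}{L_i(p_i)}.$$
The product is a mean-one martingale in the recorded observations, evaluated at a bounded stopping time. Stage $n$ therefore has at most $n^{-2}$ erroneous exploitation rounds in expectation. The stages before $n_0$ have bounded total length, so exploitation costs at most $A$ altogether.

This proves the finite-time bound. Under Assumption 1, take $S=[K]$ and an optimal allocation at each $p$. The regret is then logarithmic throughout $\Theta$, and (2) gives the limit. ∎

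### A.7 Proof of Proposition 1

The RST bound is Theorem 4 with $S=\{1,3,4\}$.

For COT, let $[\ell,u]$ be the model box, so that $\ell<.4$ and $u>14/15$. Let $\lambda>0$ be its estimation parameter. We use two properties from Appendix A.5 of Anonymous (2026):

- The leader maximizes $r_iv_i$, where $v_i$ is the debiased empirical mean clipped to $[\ell,u]$.
- Before the $L$th non-exploitation decision, every arm has at least $\lambda L/2-6$ observations (their Lemma 2, with $K=4$).

Choose $\epsilon$ with $\alpha:=\tanh(\epsilon/2)\le1/B$. If arm 2 has empirical mean $z$, its debiased estimate is $1/2+(z-1/2)/\alpha$. Thus $v_2=u$ whenever its ones outnumber its zeros within the horizon. Its bits have mean above $1/2$. By comparison with simple random walk, this holds at all of its first $B$ sample sizes with probability $\Omega(B^{-1/2})$.

Independently, with probability bounded away from zero, all running means of arms 3 and 4 stay below $.75u$ and $.6u$, respectively. This is because these thresholds exceed $p_3$ and $p_4$. Also, $r_1v_1\le.5u$ always holds.

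On the intersection of these events, arm 2 is the leader throughout. Either half of the $B-4$ decisions after initialization exploit arm 2, or arm 1 receives at least $\lambda(B-4)/4-6$ pulls. The cost is $\Omega(B)$ in both cases, so the expected regret is $\Omega(\sqrt B)$. ∎
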